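\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Sparse regression on walk-summable designs]{Sparse regression on
walk-summable designs at the minimax rate in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider learning a $k$-sparse linear predictor from $p$ strongly correlated
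Gaussian covariates whose distribution is walk-summable. This class contains all
attractive models, all latent tree models, and the Gaussian free field on every
weighted graph. We give a polynomial-time algorithm that attains the minimax
prediction error $O(\sigma^2k\log(ep/k)/n)$ from $n\gtrsim k\log(ep/k)$ samples.
It needs no knowledge of the covariance or the dependency graph, and its error
does not depend on the condition number or the treewidth. The algorithm is a
local search on $\ell_0$-penalized least squares that may insert two variables
at once, run with a decreasing penalty. As a consequence, the graph of a
walk-summable Gaussian model with nonzero partial correlations of size at least
$\rho$ can be learned in polynomial time from the optimal number
$O(\rho^{-2}\log p)$ of samples. The previous bound was $O(d\rho^{-4}\log p)$
for maximum degree $d$. Our results hold for all precision matrices of factor
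width two, and we show that factor width three is as hard as an arbitrary known
covariance.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe $n$ independent samples from the linear model
\begin{equation}\label{eq:model}
Y_i=\langle x_i,w_*\rangle+\xi_i,\qquad x_i\sim\N(0,\Sigma),\qquad
\xi_i\sim\N(0,\sigma^2),
\end{equation}
where $w_*\in\R^p$ has at most $k$ nonzero entries. The goal is an estimate
$\hat w$ with small prediction error
$\|\hat w-w_*\|_\Sigma^2=(\hat w-w_*)^\top\Sigma(\hat w-w_*)$. For every
$\Sigma$, exhaustive search over supports achieves
\begin{equation}\label{eq:rate}
\|\hat w-w_*\|_\Sigma^2\lesssim\frac{\sigma^2k\log(ep/k)}{n}
\qquad\text{when}\qquad n\gtrsim k\log(ep/k).
\end{equation}
This is the minimax rate already for $\Sigma=I$ \cite{RWY,Ver12}. The Lasso and
greedy methods come close to it in polynomial time when $\Sigma$ is well
conditioned on sparse vectors \cite{BRT,DK,Zha}. Their guarantees deteriorate
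as the covariates become nearly collinear.

It is a central open problem to determine which ill-conditioned designs admit
efficient algorithms. There is evidence of hardness for worst-case fixed designs
\cite{ZWJ} and for certain Gaussian designs \cite{BDT,GVV,KKMR24}. Positive
results cover covariances with few outlying eigenvalues \cite{KKMR23}, models
with few latent factors \cite{KKMR24}, and signals with random support
\cite{CMS}. Two works on graphical models are closest to this one. Kelner,
Koehler, Meka, and Rohatgi \cite{KKMR21} showed that a preconditioned Lasso is
nearly optimal when the dependency graph of the covariates is known and has
small treewidth. They also showed that every graph of large treewidth carries a
Gaussian model on which all preconditioners fail. Kelner, Koehler, Meka, and
Moitra \cite{KKMM} allowed any graph, but assumed that the covariates and the
response are \emph{jointly} walk-summable. This constrains $w_*$ as well as
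$\Sigma$, and the rate obtained is the slower one $\sigma^2\sqrt{k\log p/n}$.

We settle the problem for walk-summable covariates, with no condition on the
graph or on the sparse vector $w_*$. A Gaussian model is \emph{walk-summable}
\cite{MJW} if its precision matrix $\Theta=\Sigma^{-1}$ stays positive definite
when each off-diagonal entry $\Theta_{ij}$ is replaced by $-|\Theta_{ij}|$.
Examples are the attractive (or $\mathrm{MTP}_2$) models, in which
$\Theta_{ij}\le0$ for $i\ne j$, the strictly diagonally dominant models, all
models on trees, and all marginals of these. The Gaussian free field on any
connected weighted graph, pinned at a vertex, is attractive. So the class
contains models of arbitrarily large condition number on grids, expanders, and
complete graphs.

Let $f(S)$ be the mean squared residual of the least-squares fit on the
variables in $S$. Our algorithm performs local search on
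\[F_\lambda(S)=f(S)+\lambda|S|.\]
A move deletes one variable or inserts at most two, and $\lambda$ is halved
whenever the search stalls. The main step of the analysis shows that a sparse
local optimum $S$ satisfies
\begin{equation}\label{eq:informal}
f(S)+c\lambda|S\setminus T|\le f(T)+C\lambda|T\setminus S|
\qquad\text{for every sparse }T,
\end{equation}
with absolute constants $c,C>0$. From this we deduce that the algorithm attains
\eqref{eq:rate} for every walk-summable design, using $O(k)$ variables and
without knowing $\Sigma$ or $\sigma$. To our knowledge, no polynomial-time
method was known to attain \eqref{eq:rate} even for free fields on general
graphs.

Inequality \eqref{eq:informal} also yields exact support recovery, and hence
structure learning. Consider a Gaussian graphical model of maximum degree $d$
whose nonzero partial correlations have size at least $\rho$. The best sample
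bounds we know of that are free of the condition number compare with ours as
follows.
\begin{center}
\begin{tabular}{llll}
 & Models & Samples & Time\\ \hline
\cite{MVL} & all & $d\rho^{-2}\log p$ & $p^{O(d)}$\\
\cite{KKMM} & attractive & $\rho^{-2}\log p$ & $p^{O(d)}$\\
\cite{KKMM} & attractive & $d\rho^{-2}\log(1/\rho)\log p$ & polynomial\\
\cite{KKMM} & walk-summable & $d\rho^{-4}\log p$ & polynomial\\
Theorem \ref{thm:ggm} & walk-summable & $\rho^{-2}\log p$ & polynomial
\end{tabular}
\end{center}
The last line matches the information-theoretic lower bound \cite{WWR}.

The method and its analysis are related to several earlier ones.
\begin{itemize}
\item Forward and forward--backward selection \cite{DK,Zha} insert one variable
at a time, which is not enough here. Let $x_1,g$ be independent standard normal
variables, $x_2=x_1+\eta g$, and $Y=(x_2-x_1)/\eta$. The covariates are
attractive. Either one alone explains at most $\eta^2$ of the variance of $Y$,
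and the two together explain all of it. We show that in a walk-summable design,
signal that is spread over many variables is always visible in some pair.
\item Kelner et al.\ \cite{KKMR23} studied dictionaries of derived features such
that every sparse predictor correlates with one of them. Lemma
\ref{lem:forward} can be read as a statement of this kind for the spans of
pairs. Its proof is a matrix form of Foster's theorem on effective resistances
\cite{Fos}.
\item Guarantees that inflate the penalty but not the fit are known for the
alpha-expansion algorithm \cite{BVZ}, and Fan and Guan \cite{FG} used them for
denoising on graphs. Xu and Fan \cite{XF} combined such a guarantee with a
geometrically decreasing penalty, and bounded the sparsity and error of the
iterates by a joint induction. The proof of Theorem \ref{thm:path} uses this
form of induction.
\end{itemize}

\section{Model and algorithm}\label{sec:model}

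We work with a slightly larger class than the walk-summable models.

\begin{definition}[\cite{BCPT}]
A symmetric matrix has {\bf factor width at most $r$} if it is a finite sum
$\sum_l v_lv_l^\top$ in which each $v_l$ has at most $r$ nonzero entries. We
call a matrix {\bf pairwise} if it has factor width at most two.
\end{definition}

Walk-summable precision matrices are pairwise (Proposition \ref{prop:pairwise}).
We also allow non-Gaussian covariates and a bounded distortion of the
covariance. Our statistical results use the following assumption, with
parameters $K,\kappa_0\ge1$.

\medskip
\noindent{\bf Assumption (W).} The vectors $x_1,\dots,x_n\in\R^p$ are i.i.d.,
with mean zero and covariance $\Sigma\succ0$, and
$\|\langle u,\Sigma^{-1/2}x_i\rangle\|_{\psi_2}\le K$ for all unit vectors $u$.
There is a pairwise matrix $Q_0$ such that $\Theta=\Sigma^{-1}$ satisfies
\[Q_0/\kappa_0\preceq\Theta\preceq Q_0.\]
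The responses are $Y_i=\langle x_i,w_*\rangle+\xi_i$, where the $\xi_i$ are
i.i.d.\ $\N(0,\sigma^2)$ and independent of the covariates.
\medskip

For a walk-summable Gaussian design, $\kappa_0=1$ and $K$ is an absolute
constant. Taking $Q_0$ diagonal shows that (W) also covers well-conditioned
designs.

Let $A\in\R^{n\times p}$ have rows $x_i^\top/\sqrt n$, and set
$y=(Y_1,\dots,Y_n)^\top/\sqrt n$ and $\Gamma=A^\top A$. Norms without a
subscript are Euclidean. For $S\subseteq\{1,\dots,p\}$, let $P_S$ be the
orthogonal projection onto the span of the columns $A_S$, so that
\[f(S)=\|y-P_Sy\|^2,\qquad F_\lambda(S)=f(S)+\lambda|S|.\]
We write $\Gamma_{SS}^{-1}$ for the inverse of the submatrix $\Gamma_{SS}$, and
likewise for other matrices.

A \emph{neighbor} of $S$ is a set obtained from $S$ by deleting one element or
by inserting one or two. For $\lambda>0$, we call $S$ \emph{$\lambda$-stable} if
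no neighbor $S'$ has $F_\lambda(S')\le F_\lambda(S)-\lambda/2$. A
$\lambda$-stable set satisfies
\begin{align}
f(S)-f(S\cup J)&\le5\lambda/2&&\text{whenever }|J|\le2,\label{eq:add}\\
f(S\setminus\{j\})-f(S)&\ge\lambda/2&&\text{for all }j\in S.\label{eq:delete}
\end{align}

\begin{algorithm}[ht]
\caption{Pair search}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{n\times p}$, $y\in\R^n$, and a parameter $\tau\in(0,1)$.
\STATE $S\gets\emptyset$, $\lambda\gets\|y\|^2$
\WHILE{$f(S)>0$ and $\lambda>\tau f(S)$}
\STATE $\lambda\gets\lambda/2$
\WHILE{$S$ has a neighbor $S'$ with $F_\lambda(S')\le F_\lambda(S)-\lambda/2$}
\STATE $S\gets$ any such $S'$
\ENDWHILE
\ENDWHILE
\ENSURE $\hat S=S$, $\hat\lambda=\lambda$, and the least-squares estimate
$\hat w$ supported on $\hat S$.
\end{algorithmic}
\end{algorithm}

The procedure is Algorithm \ref{alg}. We call one pass through lines 3--6 a
\emph{stage}, and one execution of line 5 a \emph{move}. Three comments on its
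use:
\begin{itemize}
\item The only tuning parameter is $\tau$. As in the scaled Lasso \cite{SZ}, the
stopping rule compares the penalty with the current residual, so $\sigma$ is not
needed. We will take $\tau\asymp\log(ep/k)/n$ if $k$ is known and
$\tau\asymp\log(ep)/n$ otherwise.
\item When $n\ll p$, the matrix $\Gamma$ resembles $\Sigma$ only on small sets
of variables. Lowering $\lambda$ gradually keeps the search among such sets.
\item Forming the Gram matrix of $(A,y)$ takes $O(np^2)$ arithmetic operations.
The standard rank-one updates of stepwise regression then give the value of $f$
at all neighbors in $O(p^2)$ operations per move.
\end{itemize}

\section{Recovery guarantees}\label{sec:theory}

We first state a deterministic condition on $A$ and show that it holds under
(W). We then analyze the algorithm under this condition.

\subsection{Restricted pairwise property}

\begin{definition}\label{def:RPP}
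Let $M,\kappa\ge1$. The matrix $A$ has the $(M,\kappa)$-{\bf restricted pairwise
property} (RPP) if, for every nonempty $U$ with $|U|\le M$, the matrix
$\Gamma_{UU}$ is invertible and there is a pairwise $Q\in\R^{U\times U}$ with
\[Q/\kappa\preceq\Gamma_{UU}^{-1}\preceq Q.\]
\end{definition}

If $Q$ had to be a multiple of the identity, this would be the usual bound on
the restricted condition number. With pairwise $Q$, the columns of $A$ may be
arbitrarily close to collinear even when $\kappa=1$.

We use three classical facts about pairwise matrices; see \cite{BCPT,MJW}. Short
proofs are included in Appendix \ref{app:RPP}.

\begin{proposition}\label{prop:pairwise}\mbox{}
\begin{enumerate}
\item[(a)] The precision matrix of a walk-summable model is pairwise.
\item[(b)] If $Q$ is pairwise, then so are its principal submatrices, and
$Q\preceq2\diag(Q)$.
\item[(c)] If $Q\succ0$ is pairwise, then so is $((Q^{-1})_{UU})^{-1}$ for every
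nonempty $U$.
\end{enumerate}
\end{proposition}

Part (c) says that the class is closed under marginalization. This is what lets
a sample of size $n\ll p$ inherit the structure of $\Theta$. The next result is
also proved in Appendix \ref{app:RPP}.

\begin{proposition}\label{prop:RPP}
Assume (W). Let $1\le k\le\min(M,p)$ with $k,M$ integers, and let $t>0$. There
is a constant $C$ depending only on $K$ such that, if
$n\ge C(M\log(ep/k)+t)$, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:isometry}
\tfrac12\|u\|_\Sigma^2\le\|Au\|^2\le\tfrac32\|u\|_\Sigma^2
\qquad\text{whenever }\|u\|_0\le M.
\end{equation}
On this event, $A$ has the $(M,3\kappa_0)$-RPP.
\end{proposition}

\subsection{Quality of local optima}

In this subsection $y$ is arbitrary and $A$ has the $(M,\kappa)$-RPP. Fix sets
$S,T$ with $|S\cup T|\le M$. All statements are trivial if both are empty.
Otherwise put
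\[U=S\cup T,\qquad R=T\setminus S,\qquad\Omega=\Gamma_{UU}^{-1},\]
and let $Q$ be the matrix of Definition \ref{def:RPP} for $U$. The first lemma
says that some pair captures a proportional share of the gain from inserting all
of $R$.

\begin{lemma}\label{lem:forward}
\[f(S)-f(U)\le\kappa|R|\max_{J\subseteq R,\ |J|\le2}\big(f(S)-f(S\cup J)\big).\]
\end{lemma}

\begin{proof}
We may assume $R\ne\emptyset$. Denote the maximum by $\mu$, and set
\[H=A_R^\top(I-P_S)A_R,\qquad g=A_R^\top(I-P_S)y.\]
The matrix $H$ is the Schur complement of $\Gamma_{SS}$ in $\Gamma_{UU}$, so
$H^{-1}=\Omega_{RR}$. Therefore
\begin{equation}\label{eq:HQ}
H^{-1}\preceq Q_{RR}\preceq\kappa H^{-1}.
\end{equation}
For nonempty $J\subseteq R$, the matrix $P_{S\cup J}-P_S$ is the projection onto
the columns of $(I-P_S)A_J$. Hence
\[f(S)-f(S\cup J)=g_J^\top H_{JJ}^{-1}g_J.\]
By Proposition \ref{prop:pairwise}(b), $Q_{RR}=\sum_lv_lv_l^\top$, where each
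$v_l$ is supported on a set $J_l\subseteq R$ of size one or two. The
Cauchy--Schwarz inequality on the coordinates $J_l$ gives
\[\langle v_l,g\rangle^2\le(v_l^\top Hv_l)\,
(g_{J_l}^\top H_{J_lJ_l}^{-1}g_{J_l})\le\mu\,v_l^\top Hv_l.\]
Summing over $l$ and using both sides of \eqref{eq:HQ},
\[f(S)-f(U)=g^\top H^{-1}g\le g^\top Q_{RR}\,g\le\mu\tr(Q_{RR}H)
\le\mu\kappa|R|.\qedhere\]
\end{proof}

When $Q_{RR}=H^{-1}$ is a grounded graph Laplacian, $v_l^\top Hv_l$ is the
conductance of edge $l$ times its effective resistance. Foster's theorem states
that these products sum to $|R|$. This is why the bound is linear in $|R|$,
although the number of pairs is quadratic.

The second lemma says that variables outside $T$ that are costly to delete force
the fits on $S$ and $T$ apart. The correction term accounts for variables of $S$
that serve as proxies for those in $R$.

\begin{lemma}\label{lem:backward}
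If $f(S\setminus\{j\})-f(S)\ge\nu\ge0$ for all $j\in S$, then
\[\|P_Sy-P_Ty\|^2\ge\frac{\nu}{2\kappa}\big(|S\setminus T|-2\kappa|R|\big).\]
\end{lemma}

\begin{proof}
We may assume $S\ne\emptyset$. Let $D=\diag(\Omega)$. By Proposition
\ref{prop:pairwise}(b),
\begin{equation}\label{eq:diag}
\Omega\preceq Q\preceq2\diag(Q)\preceq2\kappa D.
\end{equation}
Let $w$ and $w'$ be the least-squares coefficients on $S$ and $T$, viewed as
vectors in $\R^U$. Inverting \eqref{eq:diag} gives
$\Gamma_{UU}\succeq D^{-1}/(2\kappa)$. Since $w'$ vanishes on $S\setminus T$,
\begin{equation}\label{eq:apart}
\|P_Sy-P_Ty\|^2=(w-w')^\top\Gamma_{UU}(w-w')
\ge\frac1{2\kappa}\sum_{j\in S\setminus T}\frac{w_j^2}{\Omega_{jj}}.
\end{equation}

By block inversion, $\Gamma_{SS}^{-1}=\Omega_{SS}-N$, where
$N=\Omega_{SR}\Omega_{RR}^{-1}\Omega_{RS}$, or $N=0$ if $R$ is empty. The cost
of deleting a variable from a least-squares fit is
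$f(S\setminus\{j\})-f(S)=w_j^2/(\Gamma_{SS}^{-1})_{jj}$. So the hypothesis gives
\[\frac{w_j^2}{\Omega_{jj}}\ge\nu\Big(1-\frac{N_{jj}}{\Omega_{jj}}\Big)
\qquad\text{for }j\in S.\]
The matrix $N$ has rank at most $|R|$, and
$0\preceq N\preceq\Omega_{SS}\preceq2\kappa D_{SS}$. Thus
\[\sum_{j\in S}\frac{N_{jj}}{\Omega_{jj}}
=\tr\big(D_{SS}^{-1/2}ND_{SS}^{-1/2}\big)\le2\kappa|R|,\]
and each term of this sum is nonnegative. Substituting the last two displays into
\eqref{eq:apart} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:local}
Suppose $A$ has the $(M,\kappa)$-RPP and $S$ is $\lambda$-stable. For every $T$
with $|S\cup T|\le M$,
\begin{equation}\label{eq:local}
f(S)+\frac{\lambda}{8\kappa}|S\setminus T|\le f(T)+6\kappa\lambda|T\setminus S|.
\end{equation}
In particular,
\begin{equation}\label{eq:global}
f(S)+\frac{\lambda}{8\kappa}|S|\le f(T)+6\kappa\lambda|T|.
\end{equation}
\end{theorem}

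\begin{proof}
Lemma \ref{lem:forward} and \eqref{eq:add} give
$f(S)-f(U)\le\frac52\kappa\lambda|R|$. Lemma \ref{lem:backward} and
\eqref{eq:delete} then give
\begin{align*}
\frac{\lambda}{4\kappa}|S\setminus T|-\frac\lambda2|R|
&\le\|P_Sy-P_Ty\|^2\le2\|P_Uy-P_Sy\|^2+2\|P_Uy-P_Ty\|^2\\
&=4\big(f(S)-f(U)\big)+2\big(f(T)-f(S)\big)\\
&\le10\kappa\lambda|R|+2\big(f(T)-f(S)\big).
\end{align*}
Dividing by two and using $5\kappa+\frac14\le6\kappa$ yields \eqref{eq:local}.
For \eqref{eq:global}, add $\lambda|S\cap T|/(8\kappa)$ to both sides.
\end{proof}

\subsection{Recovery error bounds}

Theorem \ref{thm:local} applies only to small sets. We now show that the
algorithm never visits a large one. The hypothesis \eqref{eq:flat} below says
that adding a limited number of variables to $T$ improves the fit only slightly.
This is the case when the residual on $T$ is mostly noise.

\begin{theorem}\label{thm:path}
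Let $k\ge1$, let $A$ have the $(M,\kappa)$-RPP with $M\ge68\kappa^2k$, and let
$\tau\le1/(12\kappa k)$ and $y\ne0$. Suppose $|T|\le k$ and
\begin{equation}\label{eq:flat}
f(U)\ge(1-\tau k/4)f(T)\qquad\text{for all }U\supseteq T\text{ with }|U|\le M.
\end{equation}
Then every set visited by Algorithm \ref{alg} has size at most $65\kappa^2k$,
and each stage makes at most $130\kappa^2k$ moves. The algorithm terminates, and
\eqref{eq:local} holds for $(S,\lambda)=(\hat S,\hat\lambda)$. If $f(T)=0$, then
$f(\hat S)=0$. If $f(T)>0$, then
\begin{equation}\label{eq:finalpenalty}
\tau f(T)/4\le\hat\lambda\le2\tau f(T).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:flat},
\begin{equation}\label{eq:floor}
f(S)\ge f(S\cup T)\ge(1-\tau k/4)f(T)\ge f(T)/2
\qquad\text{whenever }|S|\le M-k.
\end{equation}
Note that $65\kappa^2k+2\le M-k$. Let $\lambda_t=2^{-t}\|y\|^2$, and let $S_t$
be the set at the end of stage $t$, with $S_0=\emptyset$. We prove by induction,
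for every stage $t$ that the algorithm reaches, that
\begin{equation}\label{eq:induction}
S_t\text{ is }\lambda_t\text{-stable},\qquad|S_t|\le65\kappa^2k,\qquad
\lambda_t\ge\tau f(T)/4.
\end{equation}
This holds for $t=0$, because every nonempty $S'$ has
$F_{\lambda_0}(S')\ge\lambda_0=F_{\lambda_0}(\emptyset)$, and
$\lambda_0=f(\emptyset)\ge f(T)$.

Suppose \eqref{eq:induction} holds for $t-1$ and the algorithm enters stage $t$.
Write $\lambda=\lambda_t$. The test in line 2 and \eqref{eq:floor} give
$2\lambda>\tau f(S_{t-1})\ge\tau f(T)/2$. This is the third claim in
\eqref{eq:induction}. Combined with \eqref{eq:floor}, it shows that
\begin{equation}\label{eq:floor2}
f(S)\ge f(T)-\lambda k\qquad\text{whenever }|S|\le M-k.
\end{equation}
Since $S_{t-1}$ is $2\lambda$-stable, \eqref{eq:global} gives
\[f(S_{t-1})+\frac{\lambda}{4\kappa}|S_{t-1}|\le f(T)+12\kappa\lambda k.\]
By \eqref{eq:floor2}, this implies
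$|S_{t-1}|\le4\kappa(12\kappa+1)k\le52\kappa^2k$. Therefore
\[F_\lambda(S_{t-1})\le f(T)+12\kappa\lambda k+52\kappa^2\lambda k
\le f(T)+64\kappa^2\lambda k.\]

The objective $F_\lambda$ decreases during the stage. So any visited set $S$
with $|S|\le M-k$ satisfies, by \eqref{eq:floor2},
\[\lambda|S|\le F_\lambda(S_{t-1})-f(S)\le65\kappa^2\lambda k.\]
A move adds at most two elements, so the next set again has size at most $M-k$.
By induction on the moves, every set visited in the stage has size at most
$65\kappa^2k$. Hence $F_\lambda$ stays between $f(T)-\lambda k$ and
$f(T)+64\kappa^2\lambda k$. Each move lowers it by at least $\lambda/2$, so the
stage reaches a stable set after at most $130\kappa^2k$ moves. This proves
\eqref{eq:induction}.

Theorem \ref{thm:local} now applies to every $S_t$, and gives
\begin{equation}\label{eq:geometric}
f(S_t)\le f(T)+6\kappa k\lambda_t.
\end{equation}
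If $\lambda_t\le\tau f(S_t)$, then \eqref{eq:geometric} and
$6\kappa k\tau\le1/2$ imply $\lambda_t\le2\tau f(T)$.

Suppose $f(T)>0$. The lower bound on $\lambda_t$ in \eqref{eq:induction} limits
the number of stages. By \eqref{eq:floor} we have $f(\hat S)>0$, so the
algorithm stops with $\hat\lambda\le\tau f(\hat S)$, and
\eqref{eq:finalpenalty} follows. Suppose instead $f(T)=0$. Then
$\lambda_t\le\tau f(S_t)$ never holds. Since $f$ takes finitely many values,
\eqref{eq:geometric} forces $f(S_t)=0$ after finitely many stages.
\end{proof}

We can now state the main result. It allows $w_*$ to be only approximately
sparse. The proof verifies \eqref{eq:flat} by standard concentration bounds, and
is given in Appendix \ref{app:recovery}.

\begin{theorem}\label{thm:main}
Assume (W). There are constants $C_0,C_1,C>0$, depending only on $K$ and
$\kappa_0$, with the following property. Let $k\in\{1,\dots,p\}$,
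$L\ge\log(ep/k)$, and $n\ge C_1kL$. Suppose that some $w_\circ$ satisfies
\[\|w_\circ\|_0\le k,\qquad\|w_\circ-w_*\|_\Sigma^2\le\sigma^2kL/n.\]
Run Algorithm \ref{alg} with $\tau=C_0L/n$. Then with probability at least
$1-e^{-kL}$,
\[\|\hat w\|_0\le Ck,\qquad\|\hat w-w_*\|_\Sigma^2\le C\,\frac{\sigma^2kL}{n}.\]
On the same event, if $\sigma>0$, the total number of stages and moves is at
most $Ck\log(2+n\|y\|^2/\sigma^2)$.
\end{theorem}

Taking $w_\circ=w_*$ and $L=\log(ep/k)$ gives \eqref{eq:rate}. Taking
$L=\log(ep)$ gives an estimator that uses none of $k$, $\sigma$, and $\Sigma$.
The size of the signal affects only the running time, and only logarithmically.
When $\sigma=0$, the theorem gives $\hat w=w_*$, and \eqref{eq:geometric} shows
that the residual decreases geometrically over the stages.

The localized inequality \eqref{eq:local} gives a guarantee for variable
selection, also proved in Appendix \ref{app:recovery}. For Gaussian covariates,
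$1/\Theta_{jj}$ is the conditional variance of the $j$th covariate given the
others.

\begin{theorem}\label{thm:support}
In the setting of Theorem \ref{thm:main}, suppose $\|w_*\|_0\le k$, $\sigma>0$,
and $L\ge\log(ep)$. There is a constant $C_3$, depending only on $K$ and
$\kappa_0$, such that if
\begin{equation}\label{eq:betamin}
\frac{w_{*,j}^2}{\Theta_{jj}}\ge C_3\frac{\sigma^2L}{n}
\qquad\text{for all }j\in\supp(w_*),
\end{equation}
then $\hat S=\supp(w_*)$ with probability at least $1-2e^{-L}$.
\end{theorem}

The threshold in \eqref{eq:betamin} contains no factor of $k$. This is what
removes the degree from the sample complexity in Section \ref{sec:ggm}.

\subsection{Factor width three}

One may ask whether inserting triples handles precision matrices of factor width
three. Proposition \ref{prop:pairwise}(c) has no analogue there, because every
Gaussian distribution is a marginal of such a model.

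\begin{proposition}\label{prop:three}
Fix $n,p,k,\sigma,r,\delta$. Suppose an algorithm has prediction error at most
$r$ with probability at least $1-\delta$ in the model \eqref{eq:model} in
dimension $p^2$, for all $k$-sparse signals and all precision matrices of factor
width at most three. Then the same guarantee is achievable in dimension $p$ for
every known $\Sigma\succ0$, with one call to this algorithm and polynomially
many additional real operations and Gaussian draws.
\end{proposition}

\begin{proof}
Use a Cholesky factorization to write $\Sigma^{-1}=\sum_{l=1}^pb_lb_l^\top$.
Introduce variables $z_{l,j}$ for $1\le l\le p$ and $1\le j<p$, and set
$z_{l,0}=z_{l,p}=0$. The quadratic form
\[\mathcal E(x,z)=p\sum_{l=1}^p\sum_{j=1}^p(z_{l,j}-z_{l,j-1}-b_{l,j}x_j)^2\]
has $p^2$ variables and factor width at most three. For fixed $x$ and $l$, the
$p$ bracketed terms range over all vectors with sum $-\langle b_l,x\rangle$.
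Hence
\[\min_z\mathcal E(x,z)=\sum_l\langle b_l,x\rangle^2=x^\top\Sigma^{-1}x.\]
If $\mathcal E(x,z)=0$, it follows that $x=0$ and then that $z=0$. So there is a
Gaussian law with density proportional to $e^{-\mathcal E/2}$, and its
$x$-marginal is $\N(0,\Sigma)$.

Augment each $x_i$ with an independent draw of $z_i$ given $x_i$. This produces
an instance of \eqref{eq:model} with the $k$-sparse signal $(w_*,0)$. Let
$(\hat u,\hat v)$ be the algorithm's estimate, write $\E[z\mid x]=Bx$, and
return $\hat w=\hat u+B^\top\hat v$. For a fresh pair $(x,z)$, with the estimate
held fixed,
\[\langle\hat w-w_*,x\rangle
=\E\big[\langle\hat u-w_*,x\rangle+\langle\hat v,z\rangle\mid x\big].\]
By Jensen's inequality, the prediction error of $\hat w$ is at most that of
$(\hat u,\hat v)$.
\end{proof}

So an extension of \eqref{eq:rate} to factor width three in polynomial time
would solve sparse regression for all known Gaussian designs.

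\section{Learning graphical models}\label{sec:ggm}

Let $x_1,\dots,x_n$ be i.i.d.\ $\N(0,\Theta^{-1})$ in $\R^p$, with $p\ge2$. The
graph of the model has an edge $\{i,j\}$ when $\Theta_{ij}\ne0$. Assume that for
some $\rho\in(0,1)$,
\begin{equation}\label{eq:partial}
\frac{|\Theta_{ij}|}{\sqrt{\Theta_{ii}\Theta_{jj}}}\ge\rho
\qquad\text{for every edge }\{i,j\}.
\end{equation}
As in neighborhood selection \cite{MB}, we regress each coordinate on the
others. We use Algorithm \ref{alg} for each regression, and report $\hat S$ as
the set of adjacent vertices.

\begin{theorem}\label{thm:ggm}
Suppose $\Theta\succ0$ is pairwise, as it is in any walk-summable model, and
satisfies \eqref{eq:partial}. Let $\delta\in(0,1)$ and $L=\log(2ep/\delta)$.
There are absolute constants $C_0,C$ such that, if $\tau=C_0L/n$ and
\[n\ge C\rho^{-2}L,\]
then this procedure recovers the graph exactly with probability at least
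$1-\delta$.
\end{theorem}

\begin{proof}
Let $D=\diag(\Theta)$. By Proposition \ref{prop:pairwise}(b), the eigenvalues of
$D^{-1/2}\Theta D^{-1/2}$ lie in $(0,2]$. So each row of
$D^{-1/2}\Theta D^{-1/2}-I$ has norm at most one, and by \eqref{eq:partial}
every degree is at most $k=\min(\lfloor\rho^{-2}\rfloor,p-1)$.

Fix a vertex $i$. The regression of coordinate $i$ on the others has the form
\eqref{eq:model}, with $w_{*,j}=-\Theta_{ij}/\Theta_{ii}$ and
$\sigma^2=1/\Theta_{ii}$. The precision matrix $\Theta'$ of its covariates is
pairwise by Proposition \ref{prop:pairwise}(c), so (W) holds with $\kappa_0=1$.
Moreover $\Theta'_{jj}=\Theta_{jj}-\Theta_{ij}^2/\Theta_{ii}\le\Theta_{jj}$.
Thus every $j$ adjacent to $i$ satisfies
\[\frac{w_{*,j}^2}{\Theta'_{jj}}
\ge\sigma^2\frac{\Theta_{ij}^2}{\Theta_{ii}\Theta_{jj}}\ge\sigma^2\rho^2.\]
For $C\ge\max(C_1,C_3)$, both $n\ge C_1kL$ and \eqref{eq:betamin} hold. By
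Theorem \ref{thm:support} and a union bound over $i$, the failure probability is
at most $2pe^{-L}\le\delta$.
\end{proof}

The procedure does not need to know $\rho$ or the degree. Its sample size is
optimal up to a constant even among attractive models with one edge, by the
usual argument \cite{WWR}. For $\rho\le1/2$, each of the $\binom p2$ laws
$\N(0,I+\rho(e_ie_j^\top+e_je_i^\top))$ satisfies \eqref{eq:partial} and has
Kullback--Leibler divergence $-\frac12\log(1-\rho^2)\le\rho^2$ from $\N(0,I)$.
By Fano's inequality, identifying the edge with probability $1/2$ requires
$n\rho^2\ge\frac12\log\binom p2-\log2$.

\section{Conclusion}

Sparse regression with walk-summable Gaussian covariates can be solved at the
minimax rate in polynomial time, whatever the condition number and dependency
graph. The same algorithm learns the graph of a walk-summable model from an
optimal number of samples. Both results follow from one property of these
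designs: a sparse set that cannot be improved by inserting two variables or
deleting one is competitive with every other sparse set, up to a constant factor
in the penalty.

We have not optimized the constants. The estimator uses $O(k)$ variables, and we
do not know whether the same rate is efficiently attainable with exactly $k$.
The search over pairs costs $O(p^2)$ per move, and it would be useful to know
whether nearly linear time in $p$ is possible.

\appendix

\section{Proofs of the statistical guarantees}\label{app:recovery}

We use two standard bounds. The first follows from
\cite[Theorem 4.6.1]{Ver18}. If $Z\in\R^{n\times m}$ has independent, centered,
isotropic rows of sub-Gaussian norm at most $K$, then for a constant $C_K$ and
all $t>0$,
\begin{equation}\label{eq:cov}
\P\big[\|Z^\top Z/n-I\|_{\mathrm{op}}>1/4\big]\le2e^{-t}
\qquad\text{whenever }n\ge C_K(m+t).
\end{equation}
The second follows from \cite[Lemma 1]{LM}. If $g\sim\N(0,I_n)$ and $P$ is a
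fixed orthogonal projection of rank at most $h$, then
\begin{equation}\label{eq:chi}
\P\big[\|Pg\|^2>2h+3t\big]\le e^{-t}.
\end{equation}
Throughout this appendix, let
\[\eps=L/n,\qquad\kappa=3\kappa_0,\qquad M=\lceil68\kappa^2k\rceil,\qquad
\zeta=(\xi_1,\dots,\xi_n)^\top/\sqrt n.\]
Note that $L\ge1$ and $k\eps\le1/C_1$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $t=kL+2$. For $C_1$ large enough, consider the following events.
\begin{enumerate}
\item[(i)] The bounds \eqref{eq:isometry} hold, so that $A$ has the
$(M,\kappa)$-RPP.
\item[(ii)] $\|A(w_*-w_\circ)\|^2\le\frac54\sigma^2k\eps$.
\item[(iii)] $\frac34\sigma^2\le\|\zeta\|^2\le\frac54\sigma^2$.
\item[(iv)] $\|P_U\zeta\|^2\le14\sigma^2M\eps$ for all $|U|\le M$.
\end{enumerate}
Each of (i)--(iii) fails with probability at most $2e^{-t}$, by Proposition
\ref{prop:RPP} and by \eqref{eq:cov} with $m=1$. For (iv), it suffices to treat
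the sets of size $\min(M,p)$, of which there are at most $e^{ML}$. Condition on
$A$ and apply \eqref{eq:chi} with $ML+t$ in place of $t$. Since
$2M+3(ML+t)\le14ML$, event (iv) fails with probability at most $e^{-t}$. So all
four events hold with probability at least $1-7e^{-t}\ge1-e^{-kL}$, and we
assume them from now on.

Let $T=\supp(w_\circ)$ and $e=y-Aw_\circ=\zeta+A(w_*-w_\circ)$. By (ii) and
(iv), there is $C_2$ depending only on $\kappa_0$ such that
\begin{equation}\label{eq:noise}
\|P_Ue\|^2\le C_2\sigma^2k\eps\qquad\text{for all }|U|\le M.
\end{equation}
Fix $C_0=\max(16C_2,4096\kappa)$. Then take $C_1$ large enough that
$\tau k\le1/(12\kappa)$, that $C_2k\eps\le1/4$, and that (ii) and (iii) imply
$\sigma^2/2\le\|e\|^2\le2\sigma^2$.

For $U\supseteq T$ we have $f(U)=\|e\|^2-\|P_Ue\|^2$. Hence
$\sigma^2/4\le f(T)\le2\sigma^2$, and if also $|U|\le M$, then
\[f(T)-f(U)\le C_2\sigma^2k\eps\le4C_2k\eps f(T)\le(\tau k/4)f(T).\]
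This is \eqref{eq:flat}. If $y\ne0$, Theorem \ref{thm:path} applies and gives
$|\hat S|\le65\kappa^2k$. If $y=0$, which on our event requires $\sigma=0$, then
$\hat S=\emptyset$ and $f(\hat S)=0$. In both cases $u=\hat w-w_\circ$ is
supported on $U=\hat S\cup T$, which has size at most $M$.

If $\sigma=0$, then $w_\circ=w_*$ and $f(\hat S)=f(T)=0$. So $Au=0$, and $u=0$
by \eqref{eq:isometry}.

If $\sigma>0$, then \eqref{eq:finalpenalty} gives
\begin{equation}\label{eq:lambdasigma}
\tau\sigma^2/16\le\hat\lambda\le4\tau\sigma^2.
\end{equation}
By \eqref{eq:local},
\[\|e-Au\|^2=f(\hat S)\le f(T)+6\kappa\hat\lambda k
\le\|e\|^2+24\kappa\tau\sigma^2k.\]
Expand the left side, and use
$2\langle e,Au\rangle=2\langle P_Ue,Au\rangle\le2\|P_Ue\|^2+\frac12\|Au\|^2$.
With \eqref{eq:isometry} and \eqref{eq:noise}, this yields
\[\|u\|_\Sigma^2\le2\|Au\|^2\le8\|P_Ue\|^2+96\kappa\tau\sigma^2k
\le(8C_2+96\kappa C_0)\sigma^2k\eps.\]
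The error bound follows from
$\|\hat w-w_*\|_\Sigma^2\le2\|u\|_\Sigma^2+2\sigma^2k\eps$. Finally, the number
of stages is $\log_2(\|y\|^2/\hat\lambda)$. This is at most
$\log_2(n\|y\|^2/\sigma^2)$, by \eqref{eq:lambdasigma} and $\tau\ge16/n$. Each
stage makes at most $130\kappa^2k$ moves.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:support}]
Take $w_\circ=w_*$ and $T=\supp(w_*)$ in the preceding proof, and assume
(i)--(iv). For each $h\ge1$, at most $p^h$ sets $S$ have symmetric difference
$|S\triangle T|=h$. For such a set, $P_{S\cup T}-P_S$ and $P_{S\cup T}-P_T$ are
orthogonal projections of rank at most $h$. Condition on $A$ and apply
\eqref{eq:chi} with $t=2hL$. Since $p\le e^{L-1}$, except with probability
$2\sum_{h\ge1}p^he^{-2hL}\le e^{-L}$ we have, for all $S$,
\begin{equation}\label{eq:localnoise}
\|(P_{S\cup T}-P_S)\zeta\|^2+\|(P_{S\cup T}-P_T)\zeta\|^2
\le16\sigma^2\eps\,|S\triangle T|.
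\end{equation}
Assume this event too. The total failure probability is at most
$e^{-kL}+e^{-L}\le2e^{-L}$.

Write $S=\hat S$, $U=S\cup T$, $q=|S\setminus T|$, and $r=|T\setminus S|$. Since
$y=Aw_*+\zeta$,
\begin{align*}
f(T)-f(U)&=\|(P_U-P_T)\zeta\|^2,\\
f(S)-f(U)&=\|(I-P_S)Aw_*+(P_U-P_S)\zeta\|^2
\ge\tfrac12\|(I-P_S)Aw_*\|^2-\|(P_U-P_S)\zeta\|^2.
\end{align*}
We have $(I-P_S)Aw_*=Av$ for a vector $v$ that is supported on $U$ and agrees
with $w_*$ on $T\setminus S$. By (W) and Proposition \ref{prop:pairwise}(b),
$\Theta\preceq2\diag(Q_0)\preceq2\kappa_0\diag(\Theta)$. Inverting this, and
using \eqref{eq:isometry} and \eqref{eq:betamin},
\[\|Av\|^2\ge\frac12\|v\|_\Sigma^2
\ge\frac1{4\kappa_0}\sum_{j\in T\setminus S}\frac{w_{*,j}^2}{\Theta_{jj}}
\ge\frac{C_3}{4\kappa_0}\sigma^2\eps r.\]
Together with \eqref{eq:localnoise}, these bounds give
\[f(S)-f(T)\ge\sigma^2\eps\Big(\frac{C_3}{8\kappa_0}r-16(q+r)\Big).\]
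On the other hand, \eqref{eq:local}, \eqref{eq:lambdasigma}, and
$C_0\ge4096\kappa$ give
\[f(S)-f(T)\le6\kappa\hat\lambda r-\frac{\hat\lambda}{8\kappa}q
\le\sigma^2\eps\,(24\kappa C_0r-32q).\]
Therefore
\[16q+\Big(\frac{C_3}{8\kappa_0}-16-24\kappa C_0\Big)r\le0.\]
With $C_3=8\kappa_0(17+24\kappa C_0)$, this forces $q=r=0$.
\end{proof}

\section{Proofs of the restricted pairwise property}\label{app:RPP}

\begin{proof}[Proof of Proposition \ref{prop:pairwise}]
(a) Let $\bar\Theta$ have the same diagonal as $\Theta$ and off-diagonal entries
$-|\Theta_{ij}|$. By assumption $\bar\Theta\succ0$. A positive definite matrix
with nonpositive off-diagonal entries has an entrywise nonnegative inverse, so
$u=\bar\Theta^{-1}\mathbf 1$ has positive entries. Comparing coefficients and
using $\bar\Theta u=\mathbf 1$ gives
\[x^\top\Theta x=\sum_{i<j}|\Theta_{ij}|u_iu_j
\Big(\frac{x_i}{u_i}+\sign(\Theta_{ij})\frac{x_j}{u_j}\Big)^2
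+\sum_i\frac{x_i^2}{u_i}.\]
Each term is the square of a linear form in at most two variables.

(b) Restricting the vectors $v_l$ to a set of coordinates proves the first
claim. If $v$ has at most two nonzero entries, then
$\langle v,x\rangle^2\le2\sum_jv_j^2x_j^2$. Summing over the $v_l$ proves the
second.

(c) The quadratic form of $((Q^{-1})_{UU})^{-1}$ is obtained by minimizing
$x^\top Qx$ over the coordinates outside $U$. By induction, it suffices to
eliminate one coordinate $z$. The squares that involve $z$ have the form
$(a_lz-\ell_l)^2$, where $\ell_l$ is a multiple, possibly zero, of one other
coordinate. Since $Q\succ0$, we have $\sum_la_l^2>0$. By Lagrange's identity,
\[\min_z\sum_l(a_lz-\ell_l)^2
=\sum_l\ell_l^2-\frac{(\sum_la_l\ell_l)^2}{\sum_la_l^2}
=\frac{\sum_{l<l'}(a_l\ell_{l'}-a_{l'}\ell_l)^2}{\sum_la_l^2}.\]
Each square on the right involves at most two coordinates, and the squares that
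do not involve $z$ are unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:RPP}]
Let $m=\min(M,p)$ and fix $U$ with $|U|=m$. The vectors
$\Sigma_{UU}^{-1/2}x_{i,U}$ equal $V^\top\Sigma^{-1/2}x_i$ for a matrix $V$ with
orthonormal columns. So they are isotropic, with sub-Gaussian norm at most $K$.
The number of such $U$ is $\binom pm\le(ep/m)^m\le\exp(M\log(ep/k))$. Applying
\eqref{eq:cov} with $t+M\log(ep/k)$ in place of $t$, and taking a union bound,
proves \eqref{eq:isometry}.

Assumption (W) gives $Q_0^{-1}\preceq\Sigma\preceq\kappa_0Q_0^{-1}$. On the
event \eqref{eq:isometry}, every nonempty $U$ with $|U|\le M$ therefore
satisfies
\[\tfrac12(Q_0^{-1})_{UU}\preceq\Gamma_{UU}
\preceq\tfrac32\kappa_0(Q_0^{-1})_{UU}.\]
Let $Q=2((Q_0^{-1})_{UU})^{-1}$, which is pairwise by Proposition
\ref{prop:pairwise}(c). Inverting the last display gives
$Q/(3\kappa_0)\preceq\Gamma_{UU}^{-1}\preceq Q$.
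\end{proof}

\begin{thebibliography}{KKMM20}

\bibitem[BCPT05]{BCPT} E.~Boman, D.~Chen, O.~Parekh, and S.~Toledo. On factor
width and symmetric H-matrices. \emph{Linear Algebra Appl.}, 2005.

\bibitem[BDT24]{BDT} R.-D.~Buhai, J.~Ding, and S.~Tiegel.
Computational-statistical gaps for improper learning in sparse linear
regression. In \emph{COLT}, 2024.

\bibitem[BRT09]{BRT} P.~Bickel, Y.~Ritov, and A.~Tsybakov. Simultaneous analysis
of Lasso and Dantzig selector. \emph{Ann. Statist.}, 2009.

\bibitem[BVZ01]{BVZ} Y.~Boykov, O.~Veksler, and R.~Zabih. Fast approximate
energy minimization via graph cuts. \emph{IEEE Trans. Pattern Anal. Mach.
Intell.}, 2001.

\bibitem[CMS25]{CMS} G.~Chandrasekaran, R.~Meka, and K.~Stavropoulos. Sparse
linear regression is easy on random supports. Preprint, 2025.

\bibitem[DK11]{DK} A.~Das and D.~Kempe. Submodular meets spectral: greedy
algorithms for subset selection, sparse approximation and dictionary selection.
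In \emph{ICML}, 2011.

\bibitem[FG18]{FG} Z.~Fan and L.~Guan. Approximate $\ell_0$-penalized estimation
of piecewise-constant signals on graphs. \emph{Ann. Statist.}, 2018.

\bibitem[Fos49]{Fos} R.~Foster. The average impedance of an electrical network.
In \emph{Contributions to Applied Mechanics (Reissner Anniversary Volume)},
1949.

\bibitem[GVV24]{GVV} A.~Gupte, N.~Vafa, and V.~Vaikuntanathan. Sparse linear
regression and lattice problems. In \emph{TCC}, 2024.

\bibitem[KKMM20]{KKMM} J.~Kelner, F.~Koehler, R.~Meka, and A.~Moitra. Learning
some popular Gaussian graphical models without condition number bounds. In
\emph{NeurIPS}, 2020.

\bibitem[KKMR21]{KKMR21} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. On the
power of preconditioning in sparse linear regression. In \emph{FOCS}, 2021.

\bibitem[KKMR23]{KKMR23} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Feature
adaptation for sparse linear regression. In \emph{NeurIPS}, 2023.

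\bibitem[KKMR24]{KKMR24} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Lasso
with latents: efficient estimation, covariate rescaling, and
computational-statistical gaps. In \emph{COLT}, 2024.

\bibitem[LM00]{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic
functional by model selection. \emph{Ann. Statist.}, 2000.

\bibitem[MB06]{MB} N.~Meinshausen and P.~B\"uhlmann. High-dimensional graphs and
variable selection with the Lasso. \emph{Ann. Statist.}, 2006.

\bibitem[MJW06]{MJW} D.~Malioutov, J.~Johnson, and A.~Willsky. Walk-sums and
belief propagation in Gaussian graphical models. \emph{J. Mach. Learn. Res.},
2006.

\bibitem[MVL20]{MVL} S.~Misra, M.~Vuffray, and A.~Lokhov. Information theoretic
optimal learning of Gaussian graphical models. In \emph{COLT}, 2020.

\bibitem[RWY11]{RWY} G.~Raskutti, M.~Wainwright, and B.~Yu. Minimax rates of
estimation for high-dimensional linear regression over $\ell_q$-balls.
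\emph{IEEE Trans. Inform. Theory}, 2011.

\bibitem[SZ12]{SZ} T.~Sun and C.-H.~Zhang. Scaled sparse linear regression.
\emph{Biometrika}, 2012.

\bibitem[Ver12]{Ver12} N.~Verzelen. Minimax risks for sparse regressions:
ultra-high dimensional phenomenons. \emph{Electron. J. Stat.}, 2012.

\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[WWR10]{WWR} W.~Wang, M.~Wainwright, and K.~Ramchandran.
Information-theoretic bounds on model selection for Gaussian Markov random
fields. In \emph{ISIT}, 2010.

\bibitem[XF19]{XF} S.~Xu and Z.~Fan. Iterative Alpha Expansion for estimating
gradient-sparse signals from linear measurements. arXiv:1905.06097, 2019.

\bibitem[Zha11]{Zha} T.~Zhang. Adaptive forward-backward greedy algorithm for
learning sparse representations. \emph{IEEE Trans. Inform. Theory}, 2011.

\bibitem[ZWJ14]{ZWJ} Y.~Zhang, M.~Wainwright, and M.~Jordan. Lower bounds on the
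performance of polynomial-time algorithms for sparse linear regression. In
\emph{COLT}, 2014.

\end{thebibliography}

\end{document}
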